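\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{A Dichotomy for Thompson Sampling in Combinatorial Semi-bandits with General Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combinatorial Thompson sampling (CTS) passes a posterior sample to an offline oracle and plays the answer. It has logarithmic regret with exact and greedy oracles, and linear regret with a specially designed approximation oracle. Only sufficient conditions for success have been known. We give a necessary and sufficient one: the oracle must be \emph{non-bossy}, meaning that changing the estimate of an arm that stays unselected does not change the output. With every non-bossy oracle, CTS has $O(\log T)$ regret against the oracle's own solution whenever that solution is locally stable, and $O(\log T/\Delta)$ approximation regret on every instance. Conversely, take any bossy oracle in a class that contains all monotone algorithms built from boundedly many arithmetic operations and comparisons. For every $\eta>0$, the regret against its solution exceeds $T^{1-\eta}$ on an open set of instances. The textbook greedy $1/2$-approximation for knapsack is such an oracle. We also show that standard local search can make even the approximation regret linear, so the failure of CTS is not confined to artificial oracles.
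\end{abstract}

\section{Introduction}\label{sec:intro}

In a combinatorial multi-armed bandit (CMAB) problem, an agent repeatedly chooses a set of base arms, sees the outcome of each chosen arm, and collects a reward. Finding the best set is often NP-hard even when the means of the arms are known. Learning algorithms therefore call an offline algorithm, the \emph{oracle}, on estimates of the means. For monotone rewards, upper confidence bound (UCB) algorithms inherit the approximation ratio of any oracle \citep{chen2013,wang2017}.

Thompson sampling \citep{thompson1933} calls the oracle on a sample from the posterior. This algorithm, CTS, is simple and performs well in experiments, but its behavior depends on the oracle. \citet{wang2018} proved logarithmic regret for exact oracles and built an approximation oracle that causes linear regret. \citet{kong2021} asked how far the analysis extends beyond exact oracles, and proved logarithmic regret for the greedy algorithm. \citet{perrault2022} called for a study that separates the oracles with which CTS learns from the others, and gave a sufficient condition. Both papers suggest that the oracles on which CTS fails are pathological.

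In this paper, we identify the property that decides the matter. It comes from mechanism design and involves neither the reward nor the approximation ratio. An oracle is \emph{bossy} if the estimate of an arm can switch the output between two actions, neither of which contains that arm. Our main result is the following dichotomy (Corollary \ref{cor:main}).
\begin{itemize}
\item If the oracle is non-bossy, CTS plays the oracle's solution for the true means in all but $O(\log T)$ rounds in expectation, for almost every instance.
\item If the oracle is bossy, then for every $\eta>0$ there is an open set of instances on which CTS plays a strictly worse action in more than $T^{1-\eta}$ rounds in expectation.
\end{itemize}
Both statements concern the standard algorithm with uniform priors. The dichotomy holds under a regularity condition that all monotone algebraic algorithms satisfy. If learning is required under every product prior, the monotonicity-type part of that condition is unnecessary (Theorem \ref{thm:bayes}).

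The positive half gives one proof for exact oracles, the greedy oracle and the class of \citet{perrault2022}. For approximation regret it yields the leading term known for exact oracles, with no factor that depends on the oracle. It also extends to probabilistically triggered arms, where \citet{kong2021} left the greedy regret open. The negative half applies to common algorithms, including the usual modification of greedy for knapsack.

\section{Related Work}\label{sec:related}

With exact oracles, CTS was analyzed by \citet{wang2018}, \citet{huyuk2019} and \citet{perrault2020}. Their bounds contain an additive constant that is exponential in the action size, and this is unavoidable for Beta priors \citep{wang2018,zhang2021}. Variants with inflated Gaussian samples remove the constant for linear rewards and exact oracles \citep{zhang2024,huang2026}. Our subject is the unmodified algorithm.

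The closest works are \citet{kong2021} and \citet{perrault2022}. The first proves that the regret of CTS against the greedy solution is $O(\log T/\Delta^2)$, with a matching lower bound on one instance for Gaussian priors. The second proves $O(\log T/\Delta)$ approximation regret under a condition named \textsc{reduce2exact}. It asks that the oracle solve a sequence of subproblems exactly, and that the approximation gap be at most a weighted sum of the gaps of these subproblems. Neither work gives a necessary condition.

Non-bossiness was introduced by \citet{ss1981}. A related notion for approximation algorithms is the loser-independence of \citet{chekuri2009}. In matching markets, \citet[Example 6]{liu2020} give a market in which deferred acceptance prevents UCB from learning the player-optimal matching, and \citet{kong2022} note that Thompson sampling fails there too. That example and the one of \citet{wang2018} are both driven by an influential estimate that never gets corrected. To our knowledge, the link with non-bossiness has not been made before.

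Our upper bounds use several known ideas. Charging a bad round to an informative one through a posterior odds ratio is due to \citet{agrawal2013}, and \citet{wang2018} apply it by resetting a subset of coordinates. The final counting step follows \citet{degenne2016} and \citet{perrault2022}. The Bayesian bound uses the fact that the sample and the truth have the same posterior law \citep{russo2014}. The new ingredients are a resampling inequality for non-bossy maps (Lemma \ref{lem:resample}) and the construction behind the lower bound.

\section{Setting}\label{sec:setting}

There are $m$ base arms and a finite set $\cS$ of actions. Action $S$ has an arm set $A(S)\subseteq[m]$, and $d=\max_S|A(S)|\ge1$. Outcomes are independent across arms and rounds, and those of arm $i$ are Bernoulli with unknown mean $\mu_i\in(0,1)$. Outcomes in $[0,1]$ reduce to this case by the usual random rounding. In round $t$ the agent plays $S_t$, observes the outcomes of the arms in $A(S_t)$, and earns expected reward $r(S_t,\mu)$. Throughout, $T\ge2$.

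\begin{assumption}[Lipschitz continuity]\label{ass:lip}
There is $B>0$ such that $|r(S,\theta)-r(S,\theta')|\le B\sum_{i\in A(S)}|\theta_i-\theta'_i|$ for all $S\in\cS$ and $\theta,\theta'\in(0,1)^m$.
\end{assumption}

An \emph{oracle} is a Borel map $\cO:(0,1)^m\to\cS$. For $\alpha\in(0,1]$, it is \emph{$\alpha$-approximate} if $r(\cO(\theta),\theta)\ge\alpha\max_S r(S,\theta)$ for all $\theta$. Let $S^*$ maximize $r(\cdot,\mu)$. We study the number of \emph{mistakes}, the \emph{oracle regret} and the \emph{approximation regret}:
\begin{align*}
M(T)&=\E\sum_{t=1}^T\one{S_t\ne\cO(\mu)},\\
R_\cO(T)&=\E\sum_{t=1}^T\big(r(\cO(\mu),\mu)-r(S_t,\mu)\big)_+,\\
R_\alpha(T)&=\E\sum_{t=1}^T\big(\alpha\, r(S^*,\mu)-r(S_t,\mu)\big)_+ .
\end{align*}
For the greedy oracle, $R_\cO$ is the greedy regret studied by \citet{kong2021}. It is meaningful for heuristics without any guarantee, and it is at most a constant times $M$. If $\cO$ is $\alpha$-approximate, then $R_\alpha\le R_\cO$. We call $\mu$ \emph{$\rho$-stable} if $\cO(\theta)=\cO(\mu)$ whenever $\|\theta-\mu\|_\infty\le\rho$.

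\begin{definition}[Non-bossy oracle]\label{def:nb}
A \emph{witness} is a triple $(\theta,\theta',j)$ such that $\theta$ and $\theta'$ differ only in coordinate $j$,
\[
j\notin A(\cO(\theta))\cup A(\cO(\theta')),\qquad\text{and}\qquad \cO(\theta)\ne\cO(\theta').
\]
Arm $j$ is its \emph{boss}. The oracle is \emph{non-bossy} if, for each $j$, the pairs $(\theta,\theta'_j)$ that give a witness form a Lebesgue null set. Otherwise it is \emph{bossy}.
\end{definition}

The next conditions are used only for lower bounds and to ensure that almost every $\mu$ is stable.

\begin{definition}[Regular oracle]\label{def:reg}
An oracle is \emph{algebraic} if there is a nonzero polynomial $Q$ such that $\cO$ is locally constant on $\{\theta\in(0,1)^m:Q(\theta)\ne0\}$. It is \emph{regular} if, in addition, the set $\{\theta_i:i\notin A(\cO(\theta))\}$ is an interval (possibly empty) for each arm $i$ and each value of the other coordinates.
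\end{definition}

A deterministic algorithm with a bounded number of arithmetic operations and comparisons is algebraic: take for $Q$ the product of the nonzero polynomials whose signs determine its comparisons. The interval condition holds for every \emph{monotone} oracle, that is, whenever raising the estimate of a selected arm keeps it selected.

\paragraph{Examples of non-bossy oracles}
Suppose the output is determined by a sequence of choices. Each choice maximizes a score, with ties broken in a fixed order, and both the candidates and their score functions are determined by the earlier choices. Suppose also that the score of each chosen candidate depends only on the arms of the final output. Then there is no witness. Indeed, consider the first step at which the runs on $\theta$ and $\theta'$ differ. Neither of the two chosen scores depends on coordinate $j$, so both runs rank these two candidates in the same way, which is a contradiction. This covers exact oracles, the greedy algorithm, and \textsc{reduce2exact} oracles, each with fixed tie-breaking.

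\paragraph{An example of a bossy oracle: knapsack}
Items have known sizes, each at most the capacity, and $r(S,\theta)=\sum_{i\in S}\theta_i$. The textbook $1/2$-approximation sorts the items by value per unit size and finds the longest prefix that fits. It returns this prefix unless the most valuable single item is strictly better, in which case it returns that item.

This oracle is algebraic, and it is monotone (compare \citealp{mualem2008}). Raising an item of a returned prefix preserves the prefix and its lead. Raising a returned single item either puts it in the prefix or leaves a subset of the old prefix.

Now take capacity $4$, sizes $(2,2,4,3)$ and $\theta=(0.42,0.40,0.70,z)$. For $z=0.57$ the output is $\{1,2\}$. For $z=0.66$ the prefix is $\{4\}$ and the output is $\{3\}$. All comparisons of values and ratios are strict, so this witness survives small perturbations. The oracle is therefore regular and bossy, with boss $4$.

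\section{Algorithm}\label{sec:alg}

Algorithm \ref{alg:cts} is the CTS algorithm of \citet{wang2018} and \citet{kong2021}, run with an arbitrary oracle.

\begin{algorithm}[h]
\caption{CTS with Beta priors and oracle $\cO$}\label{alg:cts}
\begin{algorithmic}[1]
\STATE Set $a_i=b_i=1$ for all $i\in[m]$
\FOR{$t=1,2,\ldots$}
\STATE Draw $\theta_{t,i}\sim\mathrm{Beta}(a_i,b_i)$ independently for all $i\in[m]$
\STATE Play $S_t=\cO(\theta_t)$
\STATE For each $i\in A(S_t)$, add one to $a_i$ if its outcome is $1$, and to $b_i$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Lower Bound}\label{sec:lower}

When the realized reward is a function of the action and the Bernoulli outcomes, each $r(S,\cdot)$ is a polynomial. To turn mistakes into regret, we ask that no two actions have identical reward functions.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cO$ be regular and bossy. For every $\eta\in(0,1)$ there is a nonempty open set of mean vectors on which Algorithm \ref{alg:cts} satisfies
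\[
\lim_{T\to\infty}M(T)/T^{1-\eta}=\infty .
\]
If the functions $r(S,\cdot)$, $S\in\cS$, are pairwise distinct polynomials, the same holds for $R_\cO(T)$.
\end{theorem}

The instances do not depend on $T$. The proof is in Appendix \ref{app:lower}, and we describe the idea here.

Suppose $\mu$ lies at distance $\delta$ from a boundary between actions $S$ and $S'$ that is controlled by a boss $j$. After $n$ observations of $j$, the sample falls on the wrong side with probability about $e^{-O(\delta^2n)}$. Neither action observes $j$. If other actions observe it at most $C\log T$ times, with $C$ independent of $\delta$, then a small $\delta$ gives $T^{1-\eta}$ mistakes.

The difficulty is that a second boss may cause an action containing $j$ to be played polynomially often, which corrects the estimate of $j$. Several bosses may protect one another in this way. We remove this protection by \emph{freezing} arms. While an arm has few observations, an event of constant probability can move its posterior to a chosen location. This can make a chosen action so likely that repeating it $\Theta(\log T)$ times has probability at least $T^{-\eta/3}$. Its arms are then accurately known. We freeze as many arms as possible subject to a witness remaining. By maximality, the oracle becomes non-bossy in the other arms once all actions made of frozen arms are merged. The argument for our upper bound then limits the observations of $j$.

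Theorem \ref{thm:lower} concerns oracle regret. A bossy oracle can have small approximation regret, for instance if all its outputs are good enough. The next result shows that a standard oracle can fail this weaker criterion too.

\begin{proposition}\label{prop:local}
Consider the $1/2$-approximate local search for weighted matching. It starts from the empty matching and repeatedly inserts the first edge, in a fixed order, that outweighs the matched edges it touches, deleting those edges. There is a six-edge instance with linear rewards on which Algorithm \ref{alg:cts} with this oracle has $R_{1/2}(T)=\Omega(T)$.
\end{proposition}

The proof is in Appendix \ref{app:local}.

\section{Upper Bound}\label{sec:upper}

\begin{definition}[Gaps]\label{def:gap}
Let $\Delta_S=(\alpha\,r(S^*,\mu)-r(S,\mu))_+$, and suppose some gap is positive, since otherwise $R_\alpha=0$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps. Let $\Delta_i$ be the smallest positive gap of an action containing arm $i$, with $\Delta_i=\infty$ if there is none.
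\end{definition}

Write $\Lambda_T=4\log T+5d\log\big(6(m+1)\log_2(2T)\big)$, which is $(4+o(1))\log T$ as $T\to\infty$.

\begin{theorem}[Upper bound]\label{thm:upper}
Run Algorithm \ref{alg:cts} with any non-bossy oracle.
\begin{enumerate}
\item[(a)] If $\mu$ is $\rho$-stable with $\rho\in(0,1]$, then
\[
M(T)\le\frac{m(2\log T+7)}{\rho^2}+m\Big(\frac{15}{\rho^3}\Big)^m .
\]
\item[(b)] If the oracle is $\alpha$-approximate, then for every $\mu$, with $\varepsilon=\min\{1,\Delta/(2Bd)\}$,
\[
R_\alpha(T)\le\sum_{i=1}^m\frac{32B^2(2+\log d)\Lambda_T}{\Delta_i}+\Delta_{\max}\Big(1+d\Big(\frac{15}{\varepsilon^3}\Big)^d\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}. For an algebraic oracle, every $\mu$ with $Q(\mu)\ne0$ is stable. Theorems \ref{thm:lower} and \ref{thm:upper}(a) therefore give our main result.

\begin{corollary}[Dichotomy]\label{cor:main}
Let $\cO$ be regular and let the reward functions be pairwise distinct polynomials. For Algorithm \ref{alg:cts}, the following are equivalent.
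\begin{enumerate}
\item[(i)] $\cO$ is non-bossy.
\item[(ii)] $R_\cO(T)=O(\log T)$ for almost every $\mu$.
\item[(iii)] There is $\eta>0$ such that $R_\cO(T)=O(T^{1-\eta})$ for almost every $\mu$.
\end{enumerate}
The same equivalence holds for $M(T)$, with no condition on the rewards.
\end{corollary}

The Bayesian form of the dichotomy has no exponential constant and does not need the interval condition. Here $\mu$ is drawn from a product prior with a density, and CTS samples from the corresponding posterior.

\begin{theorem}[Bayesian dichotomy]\label{thm:bayes}
If $\cO$ is non-bossy, then for every such prior and every $\rho>0$,
\[
\E\Big[\one{\mu\text{ is $\rho$-stable}}\sum_{t=1}^T\one{S_t\ne\cO(\mu)}\Big]\le\frac{8m\log T}{\rho^2}+6m .
\]
If $\cO$ is algebraic and bossy, there are such a prior and a $\rho>0$ for which the left side equals $T/2$ for all $T$.
\end{theorem}

The proof is in Appendix \ref{app:bayes}.

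\subsection{Discussions}\label{sec:discussion}

\paragraph{Comparison with \citet{perrault2022}}
The leading term of Theorem \ref{thm:upper}(b) has the order that Theorem 1 of that paper gives for exact oracles. For \textsc{reduce2exact} oracles, Theorem 2 there replaces $B^2$ by the square of a weighted sum of the Lipschitz constants of the subproblems. With the constants given there for $K$ greedy steps on probabilistic maximum coverage, this square is of order $K^2$, whereas $B=1$. Theorem \ref{thm:upper}(b) removes that factor. It also needs no knowledge of how the approximation ratio is proved.

\paragraph{Matching markets}
Take player--position pairs as arms and player-proposing deferred acceptance, with fixed priorities, as the oracle. It uses only comparisons, and it is monotone because it is strategy-proof for the players \citep{dubins1981}. Corollary \ref{cor:main} thus applies to $M(T)$. Centralized Thompson sampling makes $O(\log T)$ mistakes against the player-optimal stable matching, for almost all preferences, exactly when the priorities make deferred acceptance non-bossy.

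\paragraph{Repairing a bossy oracle}
An exact maximizer over any list of actions is non-bossy. This suggests \emph{CTS with memory}. It still calls $\cO(\theta_t)$ once per round and plays $\cO(\theta_1)$ first. In round $t\ge2$ it plays the maximizer of $r(\cdot,\theta_t)$ over $\{\cO(\theta_s):s<t\}$, with fixed tie-breaking.

\begin{proposition}\label{prop:memory}
For any $\alpha$-approximate oracle and every $\mu$, CTS with memory satisfies
\[
R_\alpha(T)\le\sum_{i=1}^m\frac{32B^2(2+\log d)\Lambda_T}{\Delta_i}+\Delta_{\max}\Big(1+(m+1)\Big(\frac{15}{\varepsilon^3}\Big)^m\Big),
\]
where $\varepsilon=\min\{1,\Delta/(3Bd)\}$. For any oracle and any $\rho$-stable $\mu$, the same bound holds for $R_\cO(T)$, with all gaps measured from $r(\cO(\mu),\mu)$ and $\varepsilon=\min\{1,\rho,\Delta/(3Bd)\}$.
\end{proposition}

The proof is in Appendix \ref{app:memory}. The guarantee is mainly asymptotic, since its additive constant is exponential in $m$. Round $t$ also needs up to $t-1$ reward evaluations.

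\subsection{Proof Sketch}\label{sec:sketch}

Inaccurate samples of played arms are easy to handle, because those arms are observed. The problem in Theorem \ref{thm:upper} is a round whose action is caused by inaccurate samples of unplayed arms. We replace those samples by accurate ones, one at a time. If the output changes, non-bossiness says that the first change brings in the arm $i$ that was just replaced.

The partly corrected vector has a bounded density with respect to the posterior. So the probability of such a round is controlled by the probability that CTS plays $i$, times the posterior odds that the sample of $i$ is inaccurate. These odds decay geometrically with the observations of $i$, and the expected number of such rounds is bounded independently of $T$. In every other round, CTS acts as if all unplayed arms had been sampled accurately.

\subsection{Extension to Probabilistically Triggered Arms}\label{sec:trigger}

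Suppose that only a random subset of $A(S_t)$ is observed. Arms are examined one after another, and the decision to examine an arm is made before its outcome is drawn. Suppose each arm of $A(S_t)$ is examined with probability at least $p>0$, given the past and $\theta_t$. Then Theorem \ref{thm:upper}(a) holds with its right side divided by $p$; see Appendix \ref{app:trigger}.

In influence maximization with independent cascades and edge-level feedback, $A(S)$ is the set of edges reachable from the seed set $S$. The spread of each greedy prefix depends only on edges reachable from the final seed set, so the greedy oracle with exact spreads is non-bossy. If each greedy step has a unique maximizer at $\mu$, then $\mu$ is stable and the greedy regret is $O(\log T)$. This answers the closing question of \citet{kong2021} for their notion of regret. \citet{perrault2022} answered it for approximation regret.

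\section{Conclusion}\label{sec:conclusion}

Among regular oracles, non-bossiness is necessary and sufficient for CTS to learn the oracle's solution at a logarithmic rate. Without it, the regret exponent comes arbitrarily close to one on open sets of instances. The criterion can be checked on the offline algorithm alone, and standard algorithms fall on both sides of it.

Two questions remain. For the uniform prior, we do not have an exact criterion for oracles that select an arm at intermediate estimates but not at lower or higher ones. We also do not characterize the bossy oracles whose approximation ratio leaves enough slack to keep $R_\alpha$ logarithmic.

\appendix

\section{Notations}\label{app:notation}

Distances between vectors are in the maximum norm, and $\theta_J$ is the restriction of $\theta$ to $J\subseteq[m]$. Each arm has an independent \emph{tape} of i.i.d.\ Bernoulli$(\mu_i)$ outcomes, and its $n$-th observation is the $n$-th entry. Let $\hat\mu_i(n)$ be the mean of the first $n$ entries and $\pi_{i,n}$ the Beta posterior after them. Let $\cH_t$ be the history before round $t$, and $N_{t,i}$ the number of observations of $i$ in it. Given $\cH_t$ and all the tapes, $\theta_t$ has law $\bigotimes_i\pi_{i,N_{t,i}}$.

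Each proof fixes a set $U$ of arms and an interval $I_i\subseteq(0,1)$ of accurate values for each $i\in U$. We then write
\[
z_i(n)=\frac{1-\pi_{i,n}(I_i)}{\pi_{i,n}(I_i)},\qquad Z_i=\sum_{n\ge0}z_i(n),\qquad\Gamma=\sum_{i\in U}Z_i\prod_{k\in U\setminus\{i\}}(1+Z_k).
\]
An arm is observed at most once at each value of its counter. Hence, on every trajectory,
\begin{equation}\label{eq:path}
\sum_{t\ge1}\sum_{i\in U}\one{i\in A(S_t)}\,z_i(N_{t,i})\prod_{k\in U\setminus\{i\}}\big(1+z_k(N_{t,k})\big)\le\Gamma .
\end{equation}

Let $f$ be a Borel map from $(0,1)^U$ to a finite set whose elements have arm sets in $U$. Definition \ref{def:nb} applies to $f$ as written. For a sample $\theta$ from a product law $\bigotimes_{i\in U}\pi_i$, the \emph{corrected sample} $\theta^\circ$ is defined as follows. Draw $\xi_i\sim\pi_i(\cdot\mid I_i)$, independently of each other and of $\theta$, and put
\[
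\theta^\circ_i=\begin{cases}\xi_i&\text{if }i\notin A(f(\theta))\text{ and }\theta_i\notin I_i,\\ \theta_i&\text{otherwise.}\end{cases}
\]
Thus $\theta^\circ$ agrees with $\theta$ on the played arms and is accurate on all others. Lemmas \ref{lem:resample}--\ref{lem:conc}, used throughout, are in Appendix \ref{app:technical}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may take $Q$ squarefree. Let $\Theta=\{\theta\in(0,1)^m:Q(\theta)\ne0\}$, an open set of full measure on which $\cO$ is locally constant. In this appendix, a witness for $\cO$ always has both of its points in $\Theta$. One exists because $\cO$ is bossy. We prove the statement about $R_\cO$. Omitting the references to rewards proves the statement about $M$.

\subsection{Choosing a Boundary Point}

Let $J\subseteq[m]$ and $x\in(0,1)^J$. A \emph{chain} for $(J,x)$ is a sequence $\theta^1,\ldots,\theta^\ell\in\Theta$, with $\ell\ge0$, such that the sets
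\[
J_0=\emptyset,\qquad J_k=J_{k-1}\cup A(\cO(\theta^k))
\]
satisfy $J_\ell=J$, and $\theta^k$ agrees with $x$ on $J_k$ for each $k$. A witness $(\theta,\theta',j)$ lies \emph{over} $(J,x)$ if $j\notin J$ and $\theta_J=x$. Chains and witnesses persist under small changes of $x$: overwrite the relevant coordinates and use local constancy.

\paragraph{Step 1: a maximal set.}
Choose $(J,x)$ that has both a chain and a witness over it, with $|J|$ as large as possible. This is possible because $J=\emptyset$ qualifies. Then:
\begin{quote}
(P1) If $(J,y)$ has a chain, both actions of any witness over $(J,y)$ have all their arms in $J$.
\end{quote}
To see this, append the points $\theta,\theta'$ of the witness to the chain and put $J'=J\cup A(\cO(\theta))\cup A(\cO(\theta'))$. The boss is not in $J'$. So we obtain a chain for $(J',\theta_{J'})$, and the same witness lies over this pair. Maximality gives $J'=J$.

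\paragraph{Step 2: arms that cannot be observed.}
Fix a chain for $(J,x)$. For $0\le k\le\ell$ and $i\notin J_k$, define two open subsets of $(0,1)^{J_k}$:
\begin{align*}
G_{k,i}&=\{\theta_{J_k}:\theta\in\Theta,\ i\in A(\cO(\theta))\},\\
W_{k,i}&=\{y:\text{some witness over $(J_k,y)$ has boss $i$}\}.
\end{align*}
The boundary of an open set is nowhere dense, and so is its preimage under a coordinate projection. After a small change of $x$, no $x_{J_k}$ lies on any of these boundaries. Membership and non-membership in all these sets then persist near $x$. Let
\[
D_k=\{i\notin J_k:x_{J_k}\notin G_{k,i}\}.
\]

\emph{Case 1: $x_{J_k}\in W_{k,j}$ for some $k$ and some $j\in D_k$.} Take the least such $k$ and cut the chain after $k$ points. Rename $(k,J_k,x_{J_k})$ as $(\ell,J,x)$, and choose a witness over $(J,x)$ with boss $j$. We do not use (P1) in this case.

\emph{Case 2: otherwise.} Keep the chain and the witness of Step 1, and call its boss $j$.

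In both cases:
\begin{quote}
(P2) For $k<\ell$, no witness over $(J_k,x_{J_k})$ has its boss in $D_k$.
\end{quote}

\paragraph{Step 3: the boundary.}
Let $(\theta,\theta',j)$ be the chosen witness. The polynomial $Q$ involves coordinate $j$, since otherwise $\cO$ would be constant on the segment from $\theta$ to $\theta'$. As $Q$ is squarefree, its discriminant in this coordinate is a nonzero polynomial in the other coordinates. By Assumption \ref{ass:lip}, so is $r(S,\cdot)-r(S',\cdot)$ for any two distinct actions that do not contain $j$. Perturb the coordinates other than $j$ slightly, and $x$ with them, so that none of these polynomials vanishes. This preserves Steps 1 and 2.

On the segment from $\theta$ to $\theta'$, the polynomial $Q$ now has finitely many roots, all simple. The output is constant between consecutive roots. By the interval condition, no output on the segment contains $j$. Hence some root $w$ has different outputs $S$ and $S'$ on its two sides, neither containing $j$. Name them so that $r(S,w)>r(S',w)$. Note that $w_J=x$.

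By the implicit function theorem, $w$ has a neighborhood in which $\{Q>0\}$ and $\{Q<0\}$ are connected. So we can choose $\varepsilon>0$ such that the closed box $\cV$ of radius $\varepsilon$ around $w$ lies in $(0,1)^m$ and has the following properties.
\begin{quote}
(P3) On $\cV\cap\Theta$ the output is $S$ or $S'$. On $\cV$, the difference $r(S,\cdot)-r(S',\cdot)$ is at least a positive constant.

(P4) For every $y$ within $\varepsilon$ of $x$: in Case 1, $y\notin G_{\ell,j}$; in Case 2, $(J,y)$ has a chain.
\end{quote}
Two points of the segment close to $w$ on opposite sides form a witness over $(J,x)$. In Case 2, (P1) therefore gives $A(S)\cup A(S')\subseteq J$.

\subsection{Freezing the Arms of $J$}

\begin{lemma}\label{lem:freeze}
For each $\gamma\in(0,1)$ there are $\zeta_0,c>0$ and an integer $t_1$ with the following property. Let $\|\mu_J-x\|_\infty<\zeta_0$. There is a set of tapes of positive probability on which $\hat\mu_i(n)\to\mu_i$ for all $i$, and on which the following holds for all sufficiently large $L$. With probability at least $c(1-\gamma)^{\ell L}$ given the tapes, the first $t_1+\ell L$ rounds observe each arm of $J$ at least $L$ times and each other arm at most $t_1$ times.
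\end{lemma}

\begin{proof}
The claim is trivial for $\ell=0$. Otherwise we construct a schedule of $\ell$ phases. Phase $k$ consists of a preparation, whose length does not depend on $L$, followed by $L$ repetitions of $\cO(\theta^k)$. We also prescribe a finite prefix of each tape. At the start of phase $k$, all outcomes seen from arms outside $J_{k-1}$ will have been prescribed, independently of $L$ and $\mu$.

\emph{Construction of phase $k$.} Put $D=D_{k-1}$ and $F=[m]\setminus(J_{k-1}\cup D)$. For each $i\in F$, choose $y^i\in\Theta$ that agrees with $x$ on $J_{k-1}$ and has $i\in A(\cO(y^i))$. By the definition of $D$, neither these actions nor $\cO(\theta^k)$ contain an arm of $D$. In particular $J_k\setminus J_{k-1}\subseteq F$. Let $\nu$ be the posterior of the arms in $D$ after their prescribed outcomes.

For almost every $u\in(0,1)^D$, all points obtained from $\theta^k$ by replacing some coordinates in $D$ with those of $u$ lie in $\Theta$. This is because $Q(\theta^k)\ne0$, so each of the restricted polynomials is nonzero. The outputs at these points contain no arm of $D$. Changing one coordinate at a time, (P2) shows that they all equal $\cO(\theta^k)$. By local constancy there is $\varepsilon_k>0$ such that
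\begin{equation}\label{eq:hidden}
\nu\big\{u:\cO(y,u)=\cO(\theta^k)\text{ for all $y$ within $\varepsilon_k$ of }\theta^k_{[m]\setminus D}\big\}\ge1-\gamma/2 .
\end{equation}
Decrease $\varepsilon_k$ so that $\cO$ is also constant within distance $\varepsilon_k$ of each $y^i$.

The preparation plays each $\cO(y^i)$, $i\in F$, exactly $h_k$ times. We prescribe the outcomes of the arms in $F$ so that afterwards each $i\in F$ has empirical mean within $\varepsilon_k/8$ of $\theta^k_i$. We take $h_k$ large enough that this is possible and that
\begin{equation}\label{eq:hk}
2me^{-h_k\varepsilon_k^2/2}\le\gamma/2,\qquad\sum_{n\ge1}2e^{-\varepsilon_k^2(h_k+n)/8}<1 .
\end{equation}
The repetitions observe only arms of $J_k$, so the invariant is maintained. Let $t_1$ be the total length of the preparations and $\zeta_0=\min_k\varepsilon_k/8$.

\emph{The tapes.} We require the prescribed prefixes and the convergence of all empirical means. For $i\in J_k\setminus J_{k-1}$, we also require that after its prefix the empirical mean stays within $\varepsilon_k/2$ of $x_i=\theta^k_i$. The prefix has length at least $h_k$. So this holds if, for every $n$, the sum of the next $n$ entries is within $\varepsilon_k(h_k+n)/4$ of $n\mu_i$. By Hoeffding's inequality and \eqref{eq:hk}, that event has positive probability. Since the tapes are independent, all requirements hold together with positive probability.

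\emph{Following the schedule.} Fix such tapes. Take $L\ge\max_kh_k$ so large that $|\hat\mu_i(n)-x_i|\le\min_k\varepsilon_k/2$ for all $i\in J$ and $n\ge L$. Suppose CTS has followed the schedule up to some round of phase $k$.

In a preparation round, the arms of $J_{k-1}$ have at least $L$ observations. By Lemma \ref{lem:conc} and \eqref{eq:hk}, their samples are within $\varepsilon_k$ of $x$ with probability at least $1/2$. The other arms have prescribed posteriors with positive densities. So the scheduled action is played with probability at least a positive constant that does not depend on $L$.

In a repetition round, each arm $i\notin D$ has at least $h_k$ observations and empirical mean within $\varepsilon_k/2$ of $\theta^k_i$. By Lemma \ref{lem:conc}, \eqref{eq:hk} and \eqref{eq:hidden}, the scheduled action is played with probability at least $1-\gamma$. Multiplying over all rounds proves the lemma.
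\end{proof}

\subsection{Completing the Proof}

Let $L=\lceil4\log T/\varepsilon^2\rceil$ and $b=\min\{u(1-u):|u-w_j|\le\varepsilon\}>0$. Choose $\gamma>0$ and $\delta\in(0,\varepsilon/4]$, independent of $T$, such that for large $T$
\begin{equation}\label{eq:params}
(1-\gamma)^{\ell L}\ge T^{-\eta/3},\qquad\exp(-144m\delta^2L/b)\ge T^{-\eta/3}.
\end{equation}
For small $\delta$, moving $w$ by $\pm\delta$ in coordinate $j$ gives points $v,v'\in\Theta$ with $\cO(v)=S$ and $\cO(v')=S'$. Choose $0<\zeta<\min\{\zeta_0,\delta/2\}$ so that $\cO$ is constant within distance $2\zeta$ of each of them. The open set in the theorem is $\{\mu:\|\mu-v\|_\infty<\zeta\}$.

Fix such a $\mu$. Then $\cO(\mu)=S$, $\|\mu_J-x\|_\infty<\zeta_0$ and $\|\mu-w\|_\infty<3\varepsilon/8$. Fix tapes as in Lemma \ref{lem:freeze}. Condition on them and on the event of that lemma, and consider the rounds $t_0<t\le T$, where $t_0=t_1+\ell L$. From now on, constants and the meaning of ``large $T$'' may depend on the tapes.

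\paragraph{The boss is observed $O(\log T)$ times.}
Put $I_i=[w_i-\varepsilon,w_i+\varepsilon]$ for all $i$. For large $T$, every empirical mean based on at least $L$ observations is within $\varepsilon/2$ of $w_i$. Call a round \emph{exceptional} if some arm with at least $L$ observations is sampled outside $I_i$, or if some played arm has fewer than $L$ observations. By Lemma \ref{lem:conc}, the expected number of exceptional rounds is at most $2m/T+mL$. In every other round, $\theta_{t,J}$ is within $\varepsilon$ of $x$, and each played arm is sampled in its interval.

In Case 1, (P4) shows that almost surely $j$ is played only in exceptional rounds.

In Case 2, put $U=[m]\setminus J$. For $y$ within $\varepsilon$ of $x$ and $u\in(0,1)^U$, define
\[
f_y(u)=\begin{cases}\bot&\text{if }A(\cO(y,u))\subseteq J,\\ \cO(y,u)&\text{otherwise.}\end{cases}
\]
Give $\bot$ the empty arm set, and intersect the other arm sets with $U$. For almost every such $y$, the polynomial $Q(y,\cdot)$ is nonzero, and then $f_y$ is non-bossy. Indeed, outside a null set, a witness for $f_y$ gives a witness for $\cO$ over $(J,y)$. By (P4) and (P1), both of its values under $f_y$ would be $\bot$, which is a contradiction.

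Form the corrected sample $\theta^\circ_{t,U}$ for $f_y$ with $y=\theta_{t,J}$. Suppose that $j$ is played in a round that is not exceptional. Then $f_y(\theta_{t,U})\ne\bot$. The point $(y,\theta^\circ_{t,U})$ lies in $\cV$, and almost surely in $\Theta$. Its output is $S$ or $S'$, so $f_y(\theta^\circ_{t,U})=\bot$. Apply Lemma \ref{lem:resample} conditionally on $\cH_t$ and $\theta_{t,J}$, and sum using \eqref{eq:path}. The expected number of such rounds is at most $\Gamma$. This is finite and independent of $T$: since $\hat\mu_i(n)$ converges to an interior point of $I_i$, Lemma \ref{lem:conc} shows that $z_i(n)$ decays geometrically.

In both cases, for large $T$ the expected number of plays of $j$ after round $t_0$ is at most $2mL$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:few}
N_{T+1,j}\le t_1+8mL\le9mL .
\end{equation}

\paragraph{The wrong action stays likely.}
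For $i\ne j$, the mass that $\pi_{i,n}$ gives to $[v'_i-2\zeta,v'_i+2\zeta]$ is positive and tends to one, because $v'_i=v_i$. So it is bounded below uniformly in $n$.

For arm $j$ and $n\ge1$, the posterior density at $u$ is at least the likelihood at $u$ divided by the maximum likelihood. This ratio is
\[
\exp\big(-n\,\mathrm{kl}(\hat\mu_j(n),u)\big)\ge\exp\Big(-\frac{n(\hat\mu_j(n)-u)^2}{u(1-u)}\Big),
\]
where $\mathrm{kl}$ is the Bernoulli relative entropy, which is at most the $\chi^2$ divergence. For all but finitely many $n$, we have $|\hat\mu_j(n)-w_j|\le2\delta$. Every $u$ within $2\zeta$ of $v'_j$ has $|u-w_j|\le2\delta$. Hence there is $c'>0$ such that
\[
\PP(S_t=S'\mid\cH_t,\text{tapes})\ge c'\exp(-16\delta^2N_{t,j}/b).
\]
By \eqref{eq:params}, this is at least $c'T^{-\eta/3}$ whenever $N_{t,j}\le9mL$.

Now combine this with \eqref{eq:few} and Lemma \ref{lem:freeze}. Given only the tapes, the expected number of plays of $S'$ is, for large $T$, at least
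\[
cT^{-\eta/3}\cdot\tfrac34(T-t_0)\cdot c'T^{-\eta/3}.
\]
Its ratio to $T^{1-\eta}$ tends to infinity on a set of tapes of positive probability. By Fatou's lemma, the same holds for the unconditional expectation. Each play of $S'$ is a mistake, and by (P3) it costs at least a fixed positive regret. \qed

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

The oracle is $1/2$-approximate for the usual reason. At termination each edge of an optimal matching weighs at most the matched edges it touches, and each matched edge touches at most two optimal edges.

Take vertices $1,\ldots,6$ and the edges, in scanning order,
\[
a=12,\quad a'=34,\quad b=23,\quad b'=41,\quad o=15,\quad o'=46 .
\]
An edge $e$ weighs $4\theta_e$ if it is on the four-cycle, and $1.5\,\theta_e$ if it is one of the pendant edges $o,o'$. The reward is the total weight. The means are $0.25$ for $a,a'$, $0.45$ for $b,b'$, and $0.9$ for $o,o'$. The optimum $\{b,o,o'\}$ has value $4.5$. The matching $\{a,a'\}$ has value $2$, so its gap is $0.25$.

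Suppose the four cycle samples are within $0.01$ of their means. Then $a,a'$ have weights in $[0.96,1.04]$ and $b,b'$ have weights in $[1.76,1.84]$. The search first builds $\{a,a'\}$, where neither $b$ nor $b'$ improves. If $o$ outweighs $a$, it continues
\[
\{a,a'\}\to\{o,a'\}\to\{o,b\}\to\{b,b'\}.
\]
Otherwise, if $o'$ outweighs $a'$, it passes through $\{a,o'\}$ and $\{b,o'\}$ to $\{b,b'\}$. It stops at $\{b,b'\}$ because pendant weights are at most $1.5$. In the remaining case it stops at $\{a,a'\}$. So no pendant edge is played.

Let $E_a$ be the event that both pendant weights are below $0.96$, and $E_b$ the event that $o$ weighs more than $1.04$. They force the outputs $\{a,a'\}$ and $\{b,b'\}$, respectively. Under uniform pendant samples, each has probability greater than $1/4$.

Take a large integer $h$. With probability at least $1/2$, the cycle tapes satisfy $|\hat\mu_e(n)-\mu_e|\le0.005$ for all $n\ge h$. Given such tapes, with positive probability the first $2h$ rounds play each of the two matchings $h$ times. While the pendant edges remain unobserved, their later samples are i.i.d.\ uniform, and we generate these in advance. By the strong law, for large $h$ the following has probability at least $1/2$: for every $s\ge0$, each of $E_a$ and $E_b$ occurs at least $s/4-h/2$ times in the next $s$ rounds.

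Condition on all these events. Until some cycle sample deviates from its mean by more than $0.01$, each cycle edge has at least $\max\{h,\,h/2+s/4\}$ observations after $s$ further rounds. By Lemma \ref{lem:conc}, such a deviation ever occurs with probability at most
\[
\sum_{s\ge0}8\exp\big(-2(0.005)^2(h/2+s/4)\big),
\]
which is below $1/2$ for large $h$. So with a positive probability that does not depend on $T$, the matching $\{a,a'\}$ is played at least $T/4-h$ times. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $U=[m]$ and $f=\cO$, and call round $t$ \emph{misled} if $\cO(\theta_t^\circ)\ne S_t$. Suppose that $k$ of the intervals are $I_i=[\mu_i-\varepsilon,\mu_i+\varepsilon]\cap(0,1)$ with $\varepsilon\le1$, and that the others are $(0,1)$, so that their $Z_i$ vanish. Lemma \ref{lem:resample}, inequality \eqref{eq:path}, the independence of the tapes and Lemma \ref{lem:odds} give
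\begin{equation}\label{eq:misled}
\E\,\#\{t\ge1:t\text{ is misled}\}\le\E\,\Gamma\le k(15/\varepsilon^3)^k .
\end{equation}

\subsection{Part (a)}

Use radius $\rho$ for all $m$ arms. If round $t$ is not misled and every played arm is sampled within $\rho$ of its mean, then $\|\theta_t^\circ-\mu\|_\infty\le\rho$, and so $S_t=\cO(\mu)$.

It remains to count, for each $i$, the rounds with $i\in A(S_t)$ and $|\theta_{t,i}-\mu_i|>\rho$. Let $n_0=\lceil2\log T/\rho^2\rceil$. Each such round is of one of three kinds, and we bound the last two by Lemma \ref{lem:conc}.
\begin{itemize}
\item $N_{t,i}<n_0$. There are at most $n_0$ of these.
\item $N_{t,i}\ge n_0$ and $|\theta_{t,i}-\hat\mu_i(N_{t,i})|>\rho/2$. Their expected number is at most $2Te^{-n_0\rho^2/2}\le2$.
\item $N_{t,i}\ge n_0$ and $|\hat\mu_i(N_{t,i})-\mu_i|>\rho/2$. Their expected number is at most $\sum_{n\ge1}2e^{-n\rho^2/2}\le4/\rho^2$.
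\end{itemize}
The total is at most $(2\log T+7)/\rho^2$. Summing over $i$ and adding \eqref{eq:misled} proves (a).

\subsection{Part (b)}

Use radius $\varepsilon$ for the arms of $S^*$, and $I_i=(0,1)$ for the others. Write $g_t=\Delta_{S_t}$ and $e_t=\sum_{i\in A(S_t)}|\theta_{t,i}-\mu_i|$. In a round that is not misled, $S_t=\cO(\theta_t^\circ)$, so
\[
r(S_t,\mu)+Be_t\ge r(S_t,\theta_t^\circ)\ge\alpha\,r(S^*,\theta_t^\circ)\ge\alpha\,r(S^*,\mu)-Be_t-Bd\varepsilon .
\]
If $g_t>0$, then $Bd\varepsilon\le g_t/2$, and therefore
\begin{equation}\label{eq:self}
g_t\le4Be_t .
\end{equation}

\paragraph{Concentration.}
Let $Y_i=\max_{1\le n\le T}n(\hat\mu_i(n)-\mu_i)^2$ and $H=\log_2(2T)$. The maximal inequality of Lemma \ref{lem:conc}, applied to each block $2^h\le n<2^{h+1}$, gives $\PP(Y_i>y)\le2He^{-y}$. Hence $\E e^{Y_i/2}\le1+2H\le3H$.

Let $V_{t,i}=N_{t,i}(\theta_{t,i}-\hat\mu_i(N_{t,i}))^2$, read as zero if $N_{t,i}=0$. Given the tapes and the history, these variables are independent and $\PP(V_{t,i}>y)\le2e^{-2y}$. So the conditional expectation of $e^{V_{t,i}/2}$ is at most $2$.

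We have $N_{t,i}(\theta_{t,i}-\mu_i)^2\le2V_{t,i}+2Y_i$, and the $Y_i$ are independent. Thus every fixed set $A$ of at most $d$ arms satisfies
\[
\E\exp\Big(\frac14\sum_{i\in A}N_{t,i}(\theta_{t,i}-\mu_i)^2\Big)\le(6H)^d .
\]
There are at most $(m+1)^d$ such sets. Put $n_{t,i}=N_{t,i}+1$. By Markov's inequality and a union bound, for each $t\le T$, with probability at least $1-1/T$,
\begin{equation}\label{eq:ellipsoid}
\sum_{i\in A(S_t)}n_{t,i}(\theta_{t,i}-\mu_i)^2\le4\log T+4d\log(6(m+1)H)+d\le\Lambda_T .
\end{equation}
The rounds that are misled or violate \eqref{eq:ellipsoid} contribute the last term of the bound in (b).

\paragraph{Counting.}
Consider any other round with $g_t>0$, and put $\kappa=32B^2\Lambda_T$. By \eqref{eq:self}, \eqref{eq:ellipsoid} and the Cauchy--Schwarz inequality,
\[
g_t^2\le\frac\kappa2\sum_{i\in A(S_t)}\frac1{n_{t,i}} .
\]
The arms with $n_{t,i}>\kappa d/g_t^2$ contribute at most $g_t^2/2$ to the right side. Hence $g_t\le\sum\kappa/(g_tn_{t,i})$, where the sum is over the remaining played arms. This stays true if each term is capped at $g_t$. Since $g_t\ge\Delta_i$ for each played arm, and a minimum is at most a geometric mean,
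\[
g_t\le\sum_{i\in A(S_t)}\phi_i(n_{t,i}),\qquad\phi_i(n)=\min\Big\{\sqrt{\frac\kappa n},\frac{\kappa}{\Delta_in}\Big\}\,\mathbf 1\Big\{n\le\frac{\kappa d}{\Delta_i^2}\Big\}.
\]
Each value $n_{t,i}=1,2,\ldots$ occurs at most once with $i$ played, and $\phi_i$ is nonincreasing. So these rounds contribute at most
\[
\sum_{i=1}^m\int_0^\infty\phi_i(n)\,\mathrm dn=\sum_{i=1}^m\frac{\kappa(2+\log d)}{\Delta_i}.
\]
This proves (b). \qed

\subsection{Probabilistically Triggered Arms}\label{app:trigger}

In the model of Section \ref{sec:trigger}, each examined arm reads the next entry of its tape, so the tape representation remains valid. For any nonnegative $\cH_t$-measurable $\psi$,
\[
\E\big[\psi\,\one{i\in A(S_t)}\big]\le p^{-1}\,\E\big[\psi\,\one{i\text{ is observed in round }t}\big].
\]
Apply Lemma \ref{lem:resample} given $\cH_t$, and then apply this inequality to each summand of \eqref{eq:path}. The pathwise bound by $\Gamma$ holds with ``observed'' in place of ``played'', so \eqref{eq:misled} gains a factor $1/p$. The same argument applies to the first and third kinds of rounds in part (a). The bound for the second kind is unchanged. \qed

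\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

Let $n_0=\lceil4\log T/\rho^2\rceil$ and $U_t=\{i:N_{t,i}<n_0\}$. Given $\cH_t$, the vectors $\mu$ and $\theta_t$ are independent draws from the same product law, which has a density.

For each $i$, Hoeffding's inequality and a union bound over the counter give
\[
\PP\big(N_{t,i}\ge n_0,\ |\hat\mu_i(N_{t,i})-\mu_i|>\rho/2\big)\le2Te^{-n_0\rho^2/2}\le2/T .
\]
The same holds with $\theta_{t,i}$ in place of $\mu_i$. So with probability at least $1-4m/T$, we have $|\theta_{t,i}-\mu_i|\le\rho$ for all $i\notin U_t$.

Start from the vector that equals $\mu$ on $U_t$ and $\theta_t$ elsewhere. On the event above, if $\mu$ is $\rho$-stable, its output is $\cO(\mu)$. Switch the coordinates in $U_t$ to those of $\theta_t$, in increasing order of index. Given $\cH_t$, each vector along the way has the law of $\theta_t$. If $S_t\ne\cO(\mu)$, the switch of some $i\in U_t$ changes the output. By non-bossiness, almost surely $i$ belongs to the output just before or just after that switch. Therefore
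\[
\PP\big(\mu\text{ is $\rho$-stable},\ S_t\ne\cO(\mu)\big)\le\frac{4m}T+2\sum_{i=1}^m\PP\big(i\in A(S_t),\ N_{t,i}<n_0\big).
\]
The sum over $t\le T$ is at most $4m+2mn_0$, which proves the first claim.

Now let $\cO$ be algebraic and bossy. There is a witness $(\theta,\theta',j)$ with $Q(\theta)Q(\theta')\ne0$. Choose $\rho$ so that the boxes of radius $2\rho$ around $\theta$ and $\theta'$ lie in $(0,1)^m$ and $\cO$ is constant on each. Take the uniform prior on the union of the two boxes of radius $\rho$. It is a product law, and every point of its support is $\rho$-stable. All posterior samples lie in this support, so arm $j$ is never played and its posterior never changes. In each round, $\theta_t$ and $\mu$ lie in different boxes with probability $1/2$. \qed

\section{Proof of Proposition \ref{prop:memory}}\label{app:memory}

Use radius $\varepsilon$ for all arms. Every output of $\cO$ at a point within $\varepsilon$ of $\mu$ has gap zero. For oracle regret this follows from stability. For approximation regret, Assumption \ref{ass:lip} bounds the gap by $2Bd\varepsilon<\Delta$.

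Let $\tau$ be the first round with $\|\theta_\tau-\mu\|_\infty\le\varepsilon$. Given the tapes and the history, each round has this property with probability at least $\prod_i(1+Z_i)^{-1}$. Hence $\E\tau\le(15/\varepsilon^3)^m$. After round $\tau$, the list contains the action $\bar S=\cO(\theta_\tau)$, which has gap zero.

Include the earlier samples in $\cH_t$. Given $\cH_t$, the rule $f_t$ used in round $t\ge2$ is an exact maximizer over a fixed list, and so it is non-bossy. Define corrected samples and misled rounds using $f_t$. Then \eqref{eq:misled} holds for the rounds $t\ge2$, with $k=m$. In a round $t>\tau$ that is not misled,
\[
r(S_t,\mu)+Be_t\ge r(S_t,\theta_t^\circ)\ge r(\bar S,\theta_t^\circ)\ge r(\bar S,\mu)-Be_t-Bd\varepsilon .
\]
This gives \eqref{eq:self} whenever $S_t$ has a positive gap. The concentration and counting steps of Appendix \ref{app:upper} do not depend on the rule. Adding $\Delta_{\max}\E\tau$ for the first $\tau$ rounds completes the proof. \qed

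\section{Technical Lemmas}\label{app:technical}

\begin{lemma}[Resampling]\label{lem:resample}
Let $f$ be non-bossy on $(0,1)^U$, and let $\theta$ have a product law $\pi=\bigotimes_i\pi_i$ with a density. Suppose $q_i=\pi_i(I_i)>0$ for all $i$, and put $z_i=(1-q_i)/q_i$. Then the corrected sample satisfies
\[
\PP\big(f(\theta^\circ)\ne f(\theta)\big)\le\sum_{i\in U}\PP\big(i\in A(f(\theta))\big)\,z_i\prod_{k\in U\setminus\{i\}}(1+z_k).
\]
\end{lemma}

\begin{proof}
For $C\subseteq U$, let $\theta^C$ equal $\xi$ on $C$ and $\theta$ elsewhere. The pair $(\theta,\xi)$ has a density. So almost surely none of the finitely many triples $(\theta^{C\setminus\{i\}},\theta^C,i)$ with $i\in C$ is a witness.

Suppose $f(\theta^\circ)\ne f(\theta)$. Make the replacements that define $\theta^\circ$ one at a time, and stop at the first one that changes the output. Let $i$ be the arm just replaced, and let $C\ni i$ be the set of arms replaced so far. The previous output is $f(\theta)$, which does not contain $i$. Hence almost surely
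\[
i\in A(f(\theta^C))\qquad\text{and}\qquad\theta_k\notin I_k\text{ for all }k\in C .
\]
For fixed $i$ and $C$, these two events are independent, because $\theta^C$ does not involve $\theta_C$. The second has probability $\prod_{k\in C}(1-q_k)$. The law of $\theta^C$ has density at most $\prod_{k\in C}q_k^{-1}$ with respect to $\pi$. So the two events hold together with probability at most $\PP(i\in A(f(\theta)))\prod_{k\in C}z_k$. Summing over $i$ and $C\ni i$ gives the claim.
\end{proof}

\begin{lemma}[Posterior odds]\label{lem:odds}
If $I_i=[\mu_i-\varepsilon,\mu_i+\varepsilon]\cap(0,1)$ with $\varepsilon\in(0,1]$, then $\E[1+Z_i]\le15/\varepsilon^3$.
\end{lemma}

\begin{proof}
Drop the index $i$, and let $\lambda(u)$ be the likelihood of the first $n$ outcomes under mean $u$. Then $z(n)=\int_{(0,1)\setminus I}\lambda\big/\int_I\lambda$. Consider the part of the numerator above $I$, which is present only if $\mu+\varepsilon<1$. Let $Y=[\mu+\varepsilon/3,\mu+2\varepsilon/3]$. By the Cauchy--Schwarz inequality,
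\[
\frac1{\int_I\lambda}\le\frac1{\int_Y\lambda}\le\frac9{\varepsilon^2}\int_Y\frac{\mathrm dy}{\lambda(y)} .
\]
For $y\in Y$ and $u\in(\mu+\varepsilon,1)$,
\[
\E\frac{\lambda(u)}{\lambda(y)}=\Big(\frac{\mu u}y+\frac{(1-\mu)(1-u)}{1-y}\Big)^n=\Big(1-\frac{(y-\mu)(u-y)}{y(1-y)}\Big)^n\le\Big(1-\frac{4\varepsilon^2}9\Big)^n .
\]
So this part of $z(n)$ has expectation at most $(3/\varepsilon)(1-4\varepsilon^2/9)^n$. The part below $I$ is symmetric. Summing over $n\ge0$ gives $\E Z\le27/(2\varepsilon^3)$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
For $n\ge1$ and $u>0$:
\begin{enumerate}
\item[(i)] \citep{hoeffding1963} $\PP\big(\max_{1\le k\le n}k\,|\hat\mu_i(k)-\mu_i|>u\big)\le2e^{-2u^2/n}$.
\item[(ii)] \citep[Lemma 3]{wang2018} $\pi_{i,n}\{y:|y-\hat\mu_i(n)|>u\}\le2e^{-2nu^2}$.
\end{enumerate}
\end{lemma}

\end{document}
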